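\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm{H}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Log-concave Distributions\\ at the Optimal Rate, Uniformly in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

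\begin{document}

\maketitle

\begin{abstract}
We determine the minimax risk of estimating a log-concave density on $\R^d$ in total variation distance. With $N$ samples, the risk lies between $cN^{-2/(d+4)}$ and $CN^{-2/(d+4)}$ for all $d,N\ge1$, where $c,C>0$ are universal constants. The best previous bounds, due to Kur, Dagan and Rakhlin, differed by a power of $\log N$ and by factors depending on $d$.

More precisely, we give a proper agnostic estimator that reaches accuracy $\eps$ with $(C/\eps)^{(d+4)/2}$ samples, and we show that $(c/\eps)^{(d+4)/2}$ samples are necessary. For fixed $d$, this proves a conjecture of Diakonikolas, Kane and Stewart. For small fixed $\eps$, it shows that the sample complexity is $2^{\Theta(d)}$, where the earlier upper bound was $2^{O(d\log d)}$. The main ingredient is a metric entropy bound for convex bodies, proved using optimal transport.
\end{abstract}

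\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

In density estimation, we observe independent samples from an unknown density and try to reconstruct it. This is only possible under some assumption on the density. Shape constraints are appealing assumptions because they involve no smoothness or scale parameters. Among multivariate shape constraints, log-concavity has a special place. It is preserved by affine maps, marginalization and convolution, and it covers both Gaussians and uniform distributions on convex bodies. See \cite{Sam25} for a survey.

The number of samples needed to learn a log-concave density depends on the accuracy $\eps$ and the dimension $d$. Most of the literature fixes $d$, lets $\eps$ tend to zero, and leaves factors depending on $d$ unspecified. Such results say little about the opposite regime, where $\eps$ is a constant and $d$ is large.

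There is a geometric reason why the second regime is difficult. Dilating a convex body by $1+1/d$ changes its volume by a constant factor. To learn the body, one must therefore locate most of its boundary to relative precision about $1/d$. Describing the \emph{whole} boundary to this precision takes $d^{\Theta(d)}$ bits, and bounds based on uniform approximation inherit this cost. We show that $2^{O(d)}$ bits suffice when the error is measured by volume.

\subsection{Our Results and Comparison to Prior Work}

This paper answers the following question.
\begin{center}
\emph{As a function of both $N$ and $d$, how accurately can a log-concave density on $\R^d$\\ be estimated from $N$ samples, in total variation distance?}
\end{center}
For $d=1$ the answer is $\Theta(N^{-2/5})$ \cite{DL01,CDSS14}. For $d\ge2$ the two closest results are these.
\begin{itemize}
\item[(1)] Diakonikolas, Kane and Stewart \cite{DKS17} gave an agnostic estimator that uses $O(d/\eps)^{(d+5)/2}\log^2(1/\eps)$ samples. They conjectured that the sample complexity is $\Theta_d(\eps^{-(d+4)/2})$.
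\item[(2)] Kur, Dagan and Rakhlin \cite[Theorem 4]{KDR19} proved the conjecture up to logarithmic factors. They showed that, for large $N$, the minimax risk lies between
\[
c^d\,N^{-2/(d+4)}\qquad\text{and}\qquad O_d\bigl((\log N)^{d(d+1)/(d+4)}\,N^{-2/(d+4)}\bigr).
\]
The upper bound corresponds to $O_d(\eps^{-(d+4)/2}\log^{d(d+1)/2}(1/\eps))$ samples. They also proved the lower bound $cN^{-2/(d+1)}$, with $c$ universal, for uniform distributions on convex bodies \cite[Theorem 1]{KDR19}.
\end{itemize}
These results leave two gaps. For fixed $d$, the bounds on the sample complexity differ by a factor $\log^{d(d+1)/2}(1/\eps)$. For small fixed $\eps$, they are $2^{\Omega(d)}$ and $2^{O(d\log d)}$. We close both gaps.

\medskip
\noindent{\bf Notation and Definitions.}
The letters $c,C$ denote positive universal constants whose values may change between occurrences. They never depend on the dimension. For densities $f,g$, put $\dtv(f,g)=\frac12\int|f-g|$ and $\dhel^2(f,g)=1-\int\sqrt{fg}$. Note that $\dhel^2\le\dtv$.

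\begin{definition}
$\F_d$ is the family of probability densities $e^{-\phi}$ on $\R^d$, where $\phi:\R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. For an arbitrary density $f$ on $\R^d$, let $\opt=\inf_{g\in\F_d}\dtv(f,g)$.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
For every $d\ge1$ and $\eps,\beta\in(0,1)$ there is an estimator that takes at most
\[
(C/\eps)^{(d+4)/2}+C\log(1/\beta)/\eps^2
\]
samples from an arbitrary density $f$ on $\R^d$ and returns $\hat f\in\F_d$ satisfying $\dtv(\hat f,f)\le3\cdot\opt+\eps$ with probability at least $1-\beta$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d,N\ge1$, and let $\hat f$ be any estimator based on $N$ samples. Then $\sup_{f\in\F_d}\E\,\dtv(\hat f,f)\ge cN^{-2/(d+4)}$. Moreover, if $\dtv(\hat f,f)\le\eps$ with probability at least $9/10$ for every $f\in\F_d$, then $N\ge(c/\eps)^{(d+4)/2}$.
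\end{theorem}

Taking $\beta=\eps$ in Theorem~\ref{thm:main}, we obtain
\begin{equation}\label{eq:minimax}
c\,N^{-2/(d+4)}\ \le\ \inf_{\hat f}\sup_{f\in\F_d}\E\,\dtv(\hat f,f)\ \le\ C\,N^{-2/(d+4)}\qquad\text{for all }d,N\ge1.
\end{equation}
The proof also gives an upper bound for convex bodies. It matches the lower bound in \cite[Theorem 1]{KDR19} up to a universal factor in the accuracy.

\begin{corollary}\label{cor:bodies}
For $d\ge2$ and $\eps\in(0,1)$, the uniform distribution on an unknown convex body in $\R^d$ can be learned to total variation distance $\eps$, with probability at least $9/10$, from $(C/\eps)^{(d+1)/2}$ samples.
\end{corollary}

Even for convex bodies and constant $\eps$, we know of no earlier bound of the form $2^{O(d)}$.

\medskip
\noindent{\bf Remark.} The bounds \eqref{eq:minimax} determine the risk up to a universal factor, and hence the sample complexity up to a factor $C^d$. Our estimator searches a finite cover and is not computationally efficient.

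\subsection{Related Work}

Much of the work on log-concave density estimation concerns the maximum likelihood estimator and the squared Hellinger loss. Kim and Samworth \cite{KS16} proved minimax lower bounds in every dimension and nearly matching upper bounds for $d\le3$. For $d\ge4$, Carpenter, Diakonikolas, Sidiropoulos and Stewart \cite{CDSS18} gave the first finite-sample bound for this estimator, and \cite{KDR19} improved it to $O_d(N^{-2/(d+1)}\log N)$. Compton and Li \cite{CL26} recently extended minimum-distance methods to the Hellinger loss, with applications to univariate log-concave mixtures.

The metric entropy of convex sets and functions in fixed dimension goes back to Dudley \cite{Dud74} and Bronshtein \cite{Bro76}. The entropy bounds of \cite{KDR19} rest on the $L^p$ estimates of Gao and Wellner \cite{GW17}. In growing dimension, Goyal and Rademacher \cite{GR09} proved a $2^{\Omega(\sqrt d)}$ lower bound for learning convex bodies. Kur \cite{Kur20} showed that the Euclidean ball can be approximated in volume by polytopes with $2^{O(d)}$ facets. Gorodzha, Hoehner and Kur \cite{GHK26} solved the corresponding problem for vertices, and showed that the ball is not the hardest body for that problem.

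Klivans, O'Donnell and Servedio \cite{KOS08} learn sets under the Gaussian measure by deducing low-degree concentration from a surface area bound, through a semigroup inequality of Ledoux. We borrow this idea in Lemma~\ref{lem:spectral}(b). Bizeul and Klartag \cite{BK25} study the entropy of Lipschitz functions under a given log-concave measure. In our problem the measure is itself unknown.

\subsection{Technical Overview}

As in \cite{KDR19}, the upper bound comes from a cover of the family. We pass to epigraphs, which turns densities on $\R^d$ into convex bodies in $\R^n$ with $n=d+1$. We then show that a suitably normalized convex body can be described, up to relative volume error $\eps$, by $(C/\eps)^{(n-1)/2}$ bits.

Since a factor $C^n$ is affordable, we first record a symmetric body $B$ that captures the rough shape of the unknown body $K$. We also split the uniform distribution on $K$ into $C^n$ strongly log-concave pieces. Each piece is the image of a fixed measure $\mu$, depending only on $B$, under the gradient of a convex function $\Phi$. The third derivatives of $\Phi$ have norm at most $\sqrt n$ in $L^2(\mu)$. Moreover, $\mu$ has in effect only $(C/\delta)^{n/2}$ modes of frequency below $\sqrt{n/\delta}$. Recording these modes determines $\Phi$ up to an error of order $\sqrt n\,(\delta/n)^{3/2}=\delta^{3/2}/n$. A comparison inequality converts this into a bound of the same order on the average amount by which one body protrudes from another. This is the precision $1/n$ that we need.

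That argument gives the right dependence on $n$, but not the right power of $\eps$. We use it only to find a body $P$ of comparable volume that contains all but an $O(\eps)$ fraction of $K$. We then describe the gauge of $K$ in $L^1(P)$. The gauge is homogeneous, so it is enough to do this on a few hyperplane sections of $P$, which lowers the exponent to $(n-1)/2$. On each section we use a dimension-free interpolation inequality: if two convex Lipschitz functions are $\eta$-close in $L^1$, then their difference, pulled back to $\mu$, has gradient $O(\sqrt\eta)$ in $L^1$. This lets us halve the error repeatedly.

Several tools here are due to others. The third-derivative estimate is Kolesnikov's \cite{Kol10}, combined with Caffarelli's contraction theorem \cite{Caf00}. The diffusion attached to a transport map, and differential inequalities for its Hessian, were developed by Kolesnikov and Klartag \cite{Kol14,Kla14,KK15}. Our contributions are the comparison and interpolation inequalities (Lemmas~\ref{lem:compare} and~\ref{lem:interp}) and the two-stage description built on them.

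For the lower bound we perturb a Gaussian on many small balls. Disjoint balls of equal radius cover an exponentially small part of space, so we place the balls at random and let them overlap. This is modelled on the constructions with spherical caps in \cite{Kur20,KDR19}.

\subsection{Organization}
Section~\ref{sec:prelims} states the results we quote. Section~\ref{sec:upper} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:bodies}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\noindent{\bf Conventions.}
We write $|x|$ for the Euclidean norm, $D$ for the Euclidean unit ball of the ambient space, and $|K|$ for volume. In $\R^k$ we have $|\sqrt kD|\le(2\pi e)^{k/2}$. The gauge of a convex body $K$ with $0$ in its interior is $p_K(x)=\inf\{t>0:x\in tK\}$. For a symmetric convex body $B$, a function $u$ is \emph{$B$-Lipschitz} if $|u(x)-u(x')|\le p_B(x-x')$ for all $x,x'$. Its gradient then lies in the polar body $B^\circ$. If $B\subseteq K$, then $p_K$ is convex and $B$-Lipschitz. The Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$.

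The \emph{cost} of a finite partition is the logarithm of its number of classes. If every class of a partition of cost $W$ is partitioned at cost at most $W'$, the result has cost at most $W+W'$. All costs stated below are upper bounds.

\medskip
\noindent{\bf Hypothesis Selection.}

\begin{theorem}\label{thm:select}
Let $g_1,\dots,g_M$ be known densities and $f$ an unknown density.
\begin{itemize}
\item[(i)] {\rm\cite{Yat85,DL01}} With $C\log(2M/\beta)/\eps^2$ samples from $f$, one can select $\hat f$ among the $g_i$ so that $\dtv(\hat f,f)\le3\min_i\dtv(g_i,f)+\eps$ with probability at least $1-\beta$.
\item[(ii)] {\rm\cite{Bir06}} With $C\log(2M)/\eps$ samples from $f$, one can select $\hat f$ among the $g_i$ so that $\dhel^2(\hat f,f)\le C\min_i\dhel^2(g_i,f)+\eps$ with probability at least $19/20$.
\end{itemize}
\end{theorem}

\noindent{\bf Convex Geometry.}

\begin{theorem}\label{thm:position}
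\begin{itemize}
\item[(i)] {\rm\cite{KLS95,MP00}} Every convex body in $\R^n$ has an invertible affine image $K$ with
\begin{equation}\label{eq:normalized}
D\subseteq K\subseteq nD\qquad\text{and}\qquad|K|\le2^n|K\cap(-K)|.
\end{equation}
\item[(ii)] {\rm\cite{Mil86}, \cite[Chapter 7]{Pis89}} Every symmetric convex body in $\R^k$ has an invertible linear image $B$ such that each of $B$ and $kB^\circ$ is covered by $C^k$ translates of $\sqrt kD$.
\end{itemize}
\end{theorem}

In (i), one takes a dilate of the isotropic position. A body $B$ as in (ii) is said to be in \emph{$M$-position}.

We also use the following elementary facts. Let $G:\R^k\to[0,\infty]$ be convex with $G(x_0)=0$. Then, for $s\ge1$,
\begin{equation}\label{eq:tail}
\begin{gathered}
\{G\le s\}\subseteq x_0+s(\{G\le1\}-x_0),\\
\int e^{-G/2}\le2^k\int e^{-G},\qquad\int_{\{G>s\}}e^{-G}\le2^ke^{-s/2}\int e^{-G}.
\end{gathered}
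\end{equation}
The first two follow from $G(x_0+(x-x_0)/s)\le G(x)/s$, and the third follows from the second.

\medskip
\noindent{\bf Optimal Transport.}
Call a probability density $\nu=e^{-V}$ on $\R^k$ \emph{regular} if $V\in C^\infty(\R^k)$ and $\nabla^2V\succeq I$. We identify densities with the measures they define.

\begin{theorem}\label{thm:transport}
Let $\mu=e^{-U}$ be a probability density with $U\in C^\infty(\R^k)$ and $0\preceq\nabla^2U\preceq I$, and let $\nu$ be regular. There is a unique smooth convex $\Phi$ with $\Phi(0)=0$ such that $\nabla\Phi$ pushes $\mu$ forward to $\nu$. The map $\nabla\Phi$ is a diffeomorphism of $\R^k$, and $0\prec\nabla^2\Phi\preceq I$.
\end{theorem}

Existence and uniqueness are due to Brenier \cite{Bre91}. Smoothness is Caffarelli's regularity theory, in the form of \cite[Corollary 5]{CF19}. The bound on the Hessian is Caffarelli's contraction theorem \cite{Caf00}; see \cite{CP23} for this version.

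\medskip
\noindent{\bf Two Analytic Inequalities.}

\begin{theorem}\label{thm:analytic}
\begin{itemize}
\item[(i)] {\rm(Ledoux \cite{Led04})} Let $\mu=e^{-U}$ be a probability density on $\R^k$ with $U$ smooth and convex. Let $\A=-\Delta+\nabla U\cdot\nabla$, a nonnegative self-adjoint operator on $L^2(\mu)$. For bounded Lipschitz $a$ and $t>0$, we have $\|a-e^{-t\A}a\|_{L^1(\mu)}\le\sqrt{2t}\int|\nabla a|\,d\mu$.
\item[(ii)] {\rm(Sudakov; see \cite[Chapter 5]{Pis89})} The image of the unit ball of a Hilbert space under a Hilbert--Schmidt operator $\mathcal T$ has a partition of cost $C\|\mathcal T\|_{\HS}^2/\zeta^2$ into sets of diameter at most $\zeta$.
\end{itemize}
\end{theorem}

For the standard facts of stochastic calculus that we use, see \cite{RY99}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

For $R\ge3$, let $\K_n(R)$ be the family of convex bodies in $\R^n$ that lie in $RD$ and contain some ball of radius $1/R$. For $g\in\F_d$ put $\Lambda_g=\{x:g(x)\ge e^{-1}\max g\}$, and let $\F_d(R)=\{g\in\F_d:\Lambda_g\in\K_d(R)\}$. The first lemma reduces learning to covering this family.

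\begin{lemma}\label{lem:learn}
Let $R_d=\exp(Cd^3)$ with $C$ large enough. Suppose that $\F_d(R_d)$ has a partition of cost $W$ into classes of total variation diameter at most $\eps/9$. Then the guarantee of Theorem~\ref{thm:main} can be achieved with $C(W+d+\log(1/\beta))/\eps^2$ samples.
\end{lemma}

\begin{proof}
Fix one density from each class. The estimator has two steps.
\begin{enumerate}
\item[(1)] Draw $m=\lceil C(d+\log(1/\beta))\rceil$ samples. For each subsequence $x_0,\dots,x_d$, push the fixed densities forward by the affine map sending $0,e_1,\dots,e_d$ to $x_0,\dots,x_d$. These maps are almost surely invertible, so we get at most $2^me^W$ log-concave candidates.
\item[(2)] With fresh samples, select a candidate by Theorem~\ref{thm:select}(i), with accuracy $\eps/3$ and failure probability $\beta/2$.
\end{enumerate}
We may assume $\opt<1/3$. Choose $g\in\F_d$ with $\dtv(f,g)\le\opt+\eps/9\le4/9$. The list of candidates is affinely equivariant, so by Theorem~\ref{thm:position}(i) we may assume $D\subseteq\Lambda_g\subseteq dD$. Then $\max g\le e/|D|$. By \eqref{eq:tail} with $s=12d$, the ball $25d^2D$ has $g$-measure at least $0.99$. For $\xi=(2d)^{-Cd}$, the part of this ball within distance $\xi$ of any given hyperplane has $g$-measure at most $0.01$.

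Hence, given any proper affine subspace, a sample from $f$ lies in $25d^2D$ and at distance more than $\xi$ from that subspace with probability at least $0.98-4/9>1/2$. Choose points greedily and apply a Chernoff bound. With probability at least $1-\beta/2$, some subsequence $x_0,\dots,x_d$ lies in $25d^2D$, and each of its points is at distance more than $\xi$ from the affine hull of the earlier ones.

The linear part of the corresponding affine map has norm at most $50d^{5/2}$ and determinant at least $\xi^d$ in absolute value. Its inverse therefore has norm at most $\exp(Cd^3)$, and the pullback of $g$ lies in $\F_d(R_d)$. So some candidate is within $\eps/9$ of $g$. With probability at least $1-\beta$, the final error is at most $3(\opt+2\eps/9)+\eps/3=3\cdot\opt+\eps$.
\end{proof}

Since $\log R_d\le C^d$, Theorem~\ref{thm:main} follows from Lemma~\ref{lem:learn} and the next proposition.

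\begin{proposition}\label{prop:densities}
For $d\ge1$, $R\ge3$ and $0<\eps\le1$, the family $\F_d(R)$ has a partition of cost $(C/\eps)^{d/2}\log R$ into classes of total variation diameter at most $\eps$.
\end{proposition}

We derive it from the corresponding statement for convex bodies.

\begin{proposition}\label{prop:bodies}
For $n\ge2$, $R\ge3$ and $0<\eps\le1$, the family $\K_n(R)$ has a partition of cost $(C/\eps)^{(n-1)/2}\log R$ such that $|K\triangle K'|\le\eps|K|$ whenever $K,K'$ are in the same class.
\end{proposition}

In both propositions it suffices to obtain error $C\eps$ for $\eps\le1/16$, since we can then rescale $\eps$.

\begin{proof}[Proof of Proposition~\ref{prop:densities}, assuming Proposition~\ref{prop:bodies}]
For $g\in\F_d(R)$, write $g=e^{-G}/Z$ with $\min G=0$. Let $E=\{(x,t):G(x)\le t\}$, and let $E_j=E\cap\{t\le j\}$ for integers $j\ge2$. We have $E_j\supseteq\Lambda_g\times[1,2]$. Together with \eqref{eq:tail}, this gives $E_j\in\K_{d+1}(3jR)$. Also $\int_Ee^{-t}=Z$ and $\int_Ee^{-t/2}=2\int e^{-G/2}\le2^{d+1}Z$. Therefore
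\begin{equation}\label{eq:weights}
\sum_{j\ge2}e^{-j}|E_j|\le2Z\qquad\text{and}\qquad e^{-j}|E_j|\le2^{d+1}e^{-j/2}Z.
\end{equation}
Set $\eps_j=\eps\max(1,e^{j/4-d})$. For each $j$ with $\eps_j\le1$, classify $g$ by the class of $E_j$ in Proposition~\ref{prop:bodies} at accuracy $\eps_j$. The total cost is at most
\[
(C/\eps)^{d/2}\sum_{j\ge2}\min\bigl(1,e^{-(j-4d)/8}\bigr)\log(3jR)\le(C/\eps)^{d/2}\log R.
\]
Let $g,g'$ be in the same class. Then $|E_j\triangle E_j'|\le\eps_j(|E_j|+|E_j'|)$ for every $j$, trivially so when $\eps_j>1$. By \eqref{eq:weights},
\[
\int|e^{-G}-e^{-G'}|=\int_{E\triangle E'}e^{-t}\le\sum_{j\ge2}e^{2-j}\eps_j(|E_j|+|E_j'|)\le C\eps(Z+Z').
\]
Finally, $\|g-g'\|_1\le2\|e^{-G}-e^{-G'}\|_1/\max(Z,Z')\le C\eps$.
\end{proof}

It remains to prove Proposition~\ref{prop:bodies}.

\medskip
\noindent{\bf\em Proof Overview:}
Step 1 gives two rough descriptions of a convex body by classical methods. Step 2 constructs the reference measure $\mu$ and counts its low frequencies. Step 3 proves three estimates for transport maps from $\mu$. Step 4 uses the first two to find a body that nearly contains the unknown one. Step 5 uses the third to cover convex functions in $L^1$. Step 6 combines these results.

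\medskip
\noindent{\bf\em Step 1: Rough descriptions.}
Let $\K_n$ be the family of convex bodies satisfying \eqref{eq:normalized}.

\begin{lemma}\label{lem:coarse}
$\K_n$ has a partition of cost $C^n$ with the following property. For each class there are a symmetric convex body $B$ and a convex body $Q$, covered by $34^n$ translates of $B$, such that $B\subseteq K$ and $2K\subseteq Q$ for all $K$ in the class.
\end{lemma}

\begin{proof}
Fix a Euclidean $\frac18$-net $\mathcal N$ of $nD$ with at most $(17n)^n$ points. For $K\in\K_n$ let $B_K=K\cap(-K)$. Let $F_K$ be a maximal subset of $\mathcal N\cap K$ that is $\frac14$-separated in the norm $p_{B_K}$. It has at most $|K+\frac18B_K|/|\frac18B_K|\le18^n$ points, so classifying $K$ by $F_K$ has cost $C^n$.

For $x\in K$, a point of $\mathcal N$ within $\frac18$ of $\frac78x$ lies in $K$ and in $x-\frac14K$. Thus $K\subseteq F_K+\frac12K$. Comparing support functions gives $K\subseteq2\,\mathrm{conv}F_K$. Hence $K\subseteq2K'$ for any two bodies in one class.

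Fix $K_*$ in the class, and take $B=\frac12B_{K_*}$ and $Q=4K_*$. The number of translates of $B$ needed to cover $Q$ is at most $|Q+\frac12B|/|\frac12B|\le34^n$.
\end{proof}

The next lemma is a form of Bronshtein's theorem \cite{Bro76}. We give a proof to make the dependence on $n$ explicit.

\begin{lemma}\label{lem:uniform}
For $n\ge2$ and $0<\eps\le1$, the family $\K_n$ has a partition of cost $(C/\eps)^{(n-1)/2}$ such that, within each class, $|p_K(x)-p_{K'}(x)|\le n\eps|x|$ for all $x$.
\end{lemma}

\begin{proof}
Put $k=n-1$. By homogeneity, it suffices to obtain uniform error $k\eps$ on each of the $2n$ facets of $[-1,1]^n$. On the hyperplane of a facet, $p_K$ is a convex $1$-Lipschitz function $u$ on $\R^k$ with $0\le u(x)\le1+|x|$.

The Moreau envelope $\hat u(z)=\min_x\{u(x)+|x-z|^2/2\}$ is convex and has a $1$-Lipschitz gradient. On $[-2,2]^k$ it takes values in $[0,4k]$. Moreover $u(x)=\max_z\{\hat u(z)-|x-z|^2/2\}$, and the maximum is attained at any $z\in x+\partial u(x)$. So for two such functions,
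\[
\sup_{[-1,1]^k}|u-v|\le\sup_{[-2,2]^k}|\hat u-\hat v|.
\]
Suppose a class of envelopes has uniform diameter at most $k\rho$ on $[-2,2]^k$, where $\rho\le4$. Take a product grid on this cube with mesh at most $\sqrt\rho$ and at most $(8/\sqrt\rho)^k$ points. At each grid point, record which of four intervals of length $k\rho/4$ contains the value of $\hat u$. Multilinear interpolation on the grid approximates $\hat u-\hat v$ to within $k\rho/8$. So the new classes have diameter at most $k\rho/2$. Start at $\rho=4$ and halve until $\rho\le\eps$. The costs form a geometric series with sum at most $(C/\eps)^{k/2}$.
\end{proof}

\noindent{\bf\em Step 2: The reference measure.}
In Steps 2 and 3, $B\subseteq\R^k$ is a fixed symmetric convex body in $M$-position.

\begin{lemma}\label{lem:mu}
There is a probability density $\mu=e^{-U}$ on $\R^k$, with $U$ smooth, such that:
\begin{itemize}
\item[(a)] $\nabla U\in B$, $\ 0\preceq\nabla^2U\preceq I$, and $\partial_\theta^2U\le1$ for every $\theta\in B^\circ$;
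\item[(b)] for each $\lambda\ge1$ there is a set $\Omega_\lambda$ with $|\Omega_\lambda|\le(C\lambda)^k$ and $\mu(\Omega_\lambda^c)\le e^{-\lambda k}$;
\item[(c)] $\int|y|^8\,d\mu\le C^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma'$ be the standard Gaussian measure conditioned on $B'=B\cap\sqrt kD$. Put $G(y)=\log\int e^{x\cdot y}\,d\gamma'(x)$. This function is smooth, convex and even, and $G(0)=0$. Given $y$, let $x_0$ maximize $x\cdot y$ over $B'$. The subset $\frac34x_0+\frac14B'$ of $B'$ has $\gamma'$-measure at least $4^{-k}e^{-k/2}\ge e^{-2k}$. Therefore
\begin{equation}\label{eq:growth}
G(y)\ge\tfrac12\max_{x\in B'}x\cdot y-2k.
\end{equation}
Let $U=G+\log\int e^{-G}$. Then $\nabla U(y)$ and $\nabla^2U(y)$ are the mean and covariance of the density proportional to $e^{x\cdot y-|x|^2/2}$ on $B'$. This gives (a), where the bound $\nabla^2U\preceq I$ is the Brascamp--Lieb variance inequality.

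Let $\Omega_\lambda=\{G\le4\lambda k\}$. By \eqref{eq:tail}, $\mu(\Omega_\lambda^c)\le2^ke^{-2\lambda k}\le e^{-\lambda k}$. By \eqref{eq:growth},
\[
\Omega_\lambda\subseteq12\lambda k\,(B')^\circ\subseteq12\lambda\,(kB^\circ+\sqrt kD).
\]
The convex set $kB^\circ+\sqrt kD$ is covered by $C^k$ balls of radius $2\sqrt k$, so its volume and diameter are at most $C^k$. This proves (b). It also gives $\mu(|y|>\lambda C^k)\le e^{-\lambda}$ for $\lambda\ge1$, which implies (c).
\end{proof}

From now on $\|\cdot\|_q$ is the norm of $L^q(\mu)$. For $0<\delta\le1$, let $\Pi_\delta$ be the spectral projection of $\A=-\Delta+\nabla U\cdot\nabla$ onto $[0,k/\delta]$.

\begin{lemma}\label{lem:spectral}
\begin{itemize}
\item[(a)] If $a$ is smooth and $a,|\nabla a|\in L^2(\mu)$, then $\|a-\Pi_\delta a\|_2\le\sqrt{\delta/k}\,\|\nabla a\|_2$.
\item[(b)] If $a$ is Lipschitz and $0\le a\le1$, then $\|a-\Pi_\delta a\|_2^2\le3\sqrt{\delta/k}\,\|\nabla a\|_1$.
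\item[(c)] For $M,\zeta>0$ and $\lambda\ge1$, the ball of radius $M$ in $L^2(\mu)$ has a partition of cost $(M/\zeta)^2(C\lambda^2/\delta)^{k/2}$ such that $\|\one_{\Omega_\lambda}\Pi_\delta(a-a')\|_2\le\zeta$ within each class.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because the quadratic form of $\A$ is $\|\nabla a\|_2^2$. For (b), take $t=\delta/k$. The spectral theorem and Theorem~\ref{thm:analytic}(i) give
\[
(1-e^{-1})\|a-\Pi_\delta a\|_2^2\le\langle a,a-e^{-t\A}a\rangle\le\sqrt{2t}\,\|\nabla a\|_1.
\]
For (c), the isometry $a\mapsto ae^{-U/2}$ from $L^2(\mu)$ onto $L^2(dy)$ turns $\A$ into $-\Delta+\frac14|\nabla U|^2-\frac12\Delta U$. The potential is bounded and is at least $-k/2$. By the Feynman--Kac formula, the heat kernel of this operator at time $\delta$ is nonnegative and at most $e^{\delta k/2}(4\pi\delta)^{-k/2}e^{-|y-y'|^2/(4\delta)}$. Hence
\[
\|\one_{\Omega_\lambda}e^{-\delta\A}\|_{\HS}^2\le e^{\delta k}(8\pi\delta)^{-k/2}|\Omega_\lambda|.
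\]
Now $\Pi_\delta=e^{-\delta\A}(e^{\delta\A}\Pi_\delta)$, and the second factor has operator norm at most $e^k$. So $\|\one_{\Omega_\lambda}\Pi_\delta\|_{\HS}^2\le(C\lambda^2/\delta)^{k/2}$. Apply Theorem~\ref{thm:analytic}(ii).
\end{proof}

To use Theorem~\ref{thm:transport}, we need strongly log-concave targets. For $z\in\Z^k$, let $\chi_z(x)=\prod_{i=1}^k(1-|x_i-z_i|)_+$. Call $z$ \emph{active} for a convex body $K$ if $\int_K\chi_z>0$. In that case let $\nu_{K,z}$ be the probability density proportional to $\one_K\chi_z$. Since $\sum_z\chi_z=1$, the uniform density on $K$ is a convex combination of the $\nu_{K,z}$.

\begin{lemma}\label{lem:local}
A convex body covered by $A^k$ translates of $B$ has at most $(CA)^k$ active points. Each $\nu_{K,z}$ is a limit of regular densities in $L^1((1+|x|^4)\,dx)$.
\end{lemma}

\begin{proof}
The body is covered by $(CA)^k$ balls of radius $\sqrt k$, and an active point is within $2\sqrt k$ of one of their centers. A ball of radius $2\sqrt k$ contains at most $|\frac52\sqrt kD|\le C^k$ lattice points. This proves the first statement.

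The function $-\log(1-|s|)-s^2/2$ is convex on $(-1,1)$. Hence $\nu_{K,z}(x)=g(x)e^{-|x|^2/2}$, where $g$ is log-concave, bounded and compactly supported. The convolution of $g$ with a centered Gaussian is smooth, positive and log-concave, and it tends to $g$ in $L^1(dx)$ as the variance tends to zero. Multiply it by $e^{-|x|^2/2}$ and normalize.
\end{proof}

\noindent{\bf\em Step 3: Three transport estimates.}
For a regular $\nu=e^{-V}$, let $\Phi=\Phi_\nu$ be given by Theorem~\ref{thm:transport}. Write $T=\nabla\Phi$ and $\tau=\nabla^2\Phi$, so that $0\prec\tau\preceq I$. The first estimate compares two measures through their potentials.

\begin{lemma}\label{lem:compare}
Let $\nu,\nu'$ be regular, and let $p\ge0$ be convex and $B$-Lipschitz. Then
\[
\int p\,d\nu\le e\int p\,d\nu'+(1+e)\|\Phi_\nu-\Phi_{\nu'}\|_1.
\]
\end{lemma}

\begin{proof}
By mollification we may assume that $p$ is smooth. Let $T'=\nabla\Phi_{\nu'}$ and $w=\Phi_\nu-\Phi_{\nu'}$. For $y\in\R^k$ put $\theta=\nabla p(T(y))\in B^\circ$ and $y^+=y+\theta$.

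The map $y\mapsto y^+$ is injective, because it is $T$ followed by the strictly monotone map $T^{-1}+\nabla p$. Its Jacobian is $\det(I+\nabla^2p(T(y))\,\tau(y))$. This is at least $1$, since a product of two positive semidefinite matrices has nonnegative eigenvalues. Also $|U(y^+)-U(y)|\le1$, since $\nabla U\in B$. Changing variables, we get
\begin{equation}\label{eq:push}
\int F(y^+)\,d\mu(y)\le e\int F\,d\mu\qquad\text{for every measurable }F\ge0.
\end{equation}
By the convexity of $\Phi_\nu$ and $\Phi_{\nu'}$, and then of $p$,
\[
w(y^+)-w(y)\ge\theta\cdot\bigl(T(y)-T'(y^+)\bigr)\ge p(T(y))-p(T'(y^+)).
\]
Thus $p(T(y))\le|w(y)|+(|w|+p\circ T')(y^+)$. Integrate against $\mu$ and use \eqref{eq:push}.
\end{proof}

The other two estimates use the diffusion of \cite{Kol14,Kla14}, which we now recall. Define
\[
La=\mathrm{tr}(\tau^{-1}\nabla^2a)-(\nabla V\circ T)\cdot\nabla a,\qquad\Gamma(a)=\nabla a\cdot\tau^{-1}\nabla a.
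\]
The change of variables formula for $T$ reads $\log\det\tau=V\circ T-U$. So $e^{-U}\tau^{-1}$ is $e^{-V\circ T}$ times the cofactor matrix of $\tau$. The cofactor matrix of a Hessian is divergence free, and it follows that $La=e^U\mathrm{div}(e^{-U}\tau^{-1}\nabla a)$. Thus $L$ is symmetric with respect to $\mu$.

For a fixed vector $\theta$, write $\tau_\theta=\partial_\theta\tau$ and $h_\theta=\theta\cdot\tau\theta$. Differentiating $\log\det\tau=V\circ T-U$ once and then twice in the direction $\theta$ gives
\begin{align}
L(\theta\cdot T)&=-\partial_\theta U,\label{eq:first}\\
Lh_\theta&=\|\tau^{-1/2}\tau_\theta\tau^{-1/2}\|_{\HS}^2+\tau\theta\cdot(\nabla^2V\circ T)\tau\theta-\partial_\theta^2U.\label{eq:second}
\end{align}
Let $(Y_s)$ be the diffusion with generator $L$, and let $X_s=T(Y_s)$. By \eqref{eq:first} and It\^o's formula,
\begin{equation}\label{eq:mart}
M_s=\theta\cdot(X_s-X_0)+\int_0^s\partial_\theta U(Y_r)\,dr
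\end{equation}
is a continuous local martingale with $\langle M\rangle_s=2\int_0^sh_\theta(Y_r)\,dr$. So $X$ has bounded drift and bounded diffusion coefficients, and it does not explode. Neither does $Y$, because $T$ is a diffeomorphism of $\R^k$. Consequently $M$ is a martingale and, by symmetry, $\mu$ is stationary for $Y$. We write $\E_y$ when $Y_0=y$ and $\E_\mu$ when $Y_0\sim\mu$.

\begin{lemma}[cf.\ {\cite[Remark 3.2]{Kol10}}]\label{lem:third}
$\|\nabla^3\Phi\|_2^2:=\sum_{i,j,l}\|\partial_i\partial_j\partial_l\Phi\|_2^2\le k$.
\end{lemma}

\begin{proof}
Let $\theta$ be a coordinate vector. Since $\tau\preceq I$ and $\nabla^2U\preceq I$, equation \eqref{eq:second} gives $Lh_\theta+1\ge\|\tau_\theta\|_{\HS}^2$. Also $0\le h_\theta\le1$. It\^o's formula, localization and monotone convergence yield
\[
t\int\|\tau_\theta\|_{\HS}^2\,d\mu\le\E_\mu\int_0^t(Lh_\theta+1)(Y_s)\,ds\le1+t.
\]
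Divide by $t$, let $t\to\infty$, and sum over the $k$ coordinate vectors.
\end{proof}

The third estimate is an interpolation inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:interp}
Let $u,v$ be convex and $B$-Lipschitz, let $\psi=u-v$, and let $\eta>0$. If $\int|\psi|\,d\nu\le\eta$, then $\|\nabla(\psi\circ T)\|_1\le C\sqrt\eta$.
\end{lemma}

\begin{proof}
We first show that a linear function of $X$ moves at least as much as its initial diffusion coefficient suggests.

\begin{claim}\label{claim:move}
For all $\theta\in B^\circ$, $y\in\R^k$ and $t>0$,
\[
\sqrt{t\,h_\theta(y)}\le C\bigl(\E_y|\theta\cdot(X_t-X_0)|+t\bigr).
\]
\end{claim}

\begin{proof}
Assume $\theta\ne0$ and write $h=h_\theta$. By the symmetry of third derivatives, $\nabla h=\tau_\theta\theta$. So
\[
\Gamma(h)=|\tau^{-1/2}\tau_\theta\theta|^2\le\|\tau^{-1/2}\tau_\theta\tau^{-1/2}\|_{\HS}^2\,h.
\]
By \eqref{eq:second} and Lemma~\ref{lem:mu}(a), $Lh\ge\Gamma(h)/h-1$. The bounded function $q=(h+t)^{1/4}$ therefore satisfies
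\[
Lq=\tfrac14(h+t)^{-3/4}\Bigl(Lh-\frac{3\,\Gamma(h)}{4(h+t)}\Bigr)\ge-\tfrac14(h+t)^{-3/4}\ge-q/t.
\]
Hence $e^{s/t}q(Y_s)$ is a submartingale, and $\E_yq(Y_s)\ge q(y)/e$ for $0\le s\le t$. With $M$ as in \eqref{eq:mart}, Jensen's inequality gives
\[
\E_y\bigl(\tfrac12\langle M\rangle_t+t^2\bigr)^{1/4}
=t^{1/4}\,\E_y\Bigl(\frac1t\int_0^tq(Y_s)^4\,ds\Bigr)^{1/4}
\ge\frac{t^{1/4}}t\int_0^t\E_yq(Y_s)\,ds\ge\frac{(t\,h(y))^{1/4}}e.
\]
Next apply the Burkholder--Davis--Gundy inequality for continuous martingales with exponent $1/2$, and then integrate Doob's bound $\Pr_y(\sup_{s\le t}|M_s|>r)\le\E_y|M_t|/r$. This gives
\[
\E_y\langle M\rangle_t^{1/4}\le C\,\E_y\sup_{s\le t}|M_s|^{1/2}\le C(\E_y|M_t|)^{1/2}.
\]
Combining the last two displays and squaring, we get $\sqrt{t\,h(y)}\le C(\E_y|M_t|+t)$. Finally, $|M_t|\le|\theta\cdot(X_t-X_0)|+t$, because $|\partial_\theta U|\le1$.
\end{proof}

Now start $Y$ from $\mu$. Then $X_0$ and $X_t$ both have law $\nu$, and $u,v$ are almost surely differentiable at $X_0$. The variable
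\[
R_u=u(X_t)-u(X_0)-\nabla u(X_0)\cdot(X_t-X_0)
\]
is nonnegative by convexity. By stationarity, $\E_\mu R_u=-\E_\mu[\nabla u(X_0)\cdot(X_t-X_0)]$. Conditioning on $Y_0$ and using \eqref{eq:mart} with $\theta=\nabla u(X_0)\in B^\circ$, we see that $\E_\mu R_u\le t$. The same holds for $v$. Therefore
\[
\E_\mu|\nabla\psi(X_0)\cdot(X_t-X_0)|=\E_\mu|\psi(X_t)-\psi(X_0)-R_u+R_v|\le2\eta+2t.
\]
For almost every $y$, apply Claim~\ref{claim:move} with $\theta=\frac12\nabla\psi(T(y))\in B^\circ$. Since $\tau\preceq I$,
\[
|\nabla(\psi\circ T)(y)|=2|\tau(y)\theta|\le2\sqrt{h_\theta(y)}.
\]
Integrating over $y$ gives $\sqrt t\,\|\nabla(\psi\circ T)\|_1\le C(\eta+t)$. Take $t=\eta$.
\end{proof}

\noindent{\bf\em Step 4: Approximate containment.}

\begin{lemma}\label{lem:contain}
Let $n\ge40$ and $0<\eps\le1$. Each class of Lemma~\ref{lem:coarse} has a partition of cost $(C/\eps)^{(n-1)/2}$ such that, for all $K,K'$ in the same new class,
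\[
|K\setminus(1+1/n)K'|\le8\eps|K|.
\]
\end{lemma}

\begin{proof}
We use only the properties of $B$ and $Q$ in Lemma~\ref{lem:coarse}. These properties and the conclusion are invariant under linear maps. So we may put $B$ in $M$-position and use Steps 2 and 3 with $k=n$.

\begin{claim}\label{claim:potentials}
Fix $z\in\Z^n$. The regular densities $\nu$ with $\int|x-z|^4\,d\nu\le2n^2$ have a partition of cost $(C/\eps)^{(n-1)/2}$ such that $\|\Phi_\nu-\Phi_{\nu'}\|_2\le\eps/n$ within each class.
\end{claim}

\begin{proof}
Translating all the densities by $-z$ subtracts $z\cdot y$ from every potential, so assume $z=0$. Then $\|T\|_4^4\le2n^2$. Since $T$ is $1$-Lipschitz, $|T(0)|\le|T(y)|+|y|$ and $|\Phi(y)|\le|T(0)||y|+|y|^2/2$. By Lemma~\ref{lem:mu}(c), every partial derivative of $\Phi$ of order $0$, $1$ or $2$ has $L^4(\mu)$ norm at most $M:=C^n$. Set
\[
\delta=(\eps/4)^{2/3},\qquad\zeta=\frac{\eps}{18n^2},\qquad\lambda=C+\frac4n\log\frac1\eps,
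\]
with $C$ large enough that $\lambda\ge1$ and $Me^{-\lambda n/4}\le\zeta$. By H\"older's inequality, each of these derivatives has $L^2(\mu)$ norm at most $\zeta$ on $\Omega_\lambda^c$.

Classify $\nu$ by applying Lemma~\ref{lem:spectral}(c) to each of the at most $3n^2$ derivatives. Since $\lambda^n\le e^{\lambda n}\le C^n\eps^{-4}$, the cost is at most
\[
3n^2(M/\zeta)^2(C\lambda^2/\delta)^{n/2}\le C^n\eps^{-n/3-6}\le(C/\eps)^{(n-1)/2}.
\]
The last inequality uses $n\ge40$.

Let $w=\Phi_\nu-\Phi_{\nu'}$ for two densities in one class, and let $a$ be a partial derivative of $w$ of order at most $2$. By Lemma~\ref{lem:spectral}(a),
\[
\|a\|_2\le\|a-\Pi_\delta a\|_2+\|\one_{\Omega_\lambda}\Pi_\delta a\|_2+\|\one_{\Omega_\lambda^c}a\|_2\le\sqrt{\delta/n}\,\|\nabla a\|_2+3\zeta.
\]
Taking the Euclidean norm over all derivatives of order $j$, we get
\[
\|\nabla^jw\|_2\le\sqrt{\delta/n}\,\|\nabla^{j+1}w\|_2+3n\zeta\qquad(j=0,1,2).
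\]
By Lemma~\ref{lem:third}, $\|\nabla^3w\|_2\le2\sqrt n$. Hence $\|w\|_2\le2\delta^{3/2}/n+9n\zeta=\eps/n$.
\end{proof}

Every active point of a body in the class is active for $Q$, and $Q$ has at most $C^n$ active points by Lemma~\ref{lem:local}. First classify $K$ by its set of active points, at cost $C^n$. For each active $z$, use Lemma~\ref{lem:local} to choose a regular $\tilde\nu_{K,z}$ with
\[
\int|x-z|^4\,d\tilde\nu_{K,z}\le2n^2\qquad\text{and}\qquad\int p_B\,|\nu_{K,z}-\tilde\nu_{K,z}|\,dx\le\eps/n.
\]
Then classify $K$ by the classes of all the $\tilde\nu_{K,z}$ in Claim~\ref{claim:potentials}. The total cost is at most $(C/\eps)^{(n-1)/2}$.

Let $K,K'$ be in the same class, and put $p=(p_{K'}-1)_+$. This function is convex and $B$-Lipschitz, is at most $p_B$, and vanishes on $K'$. So $\int p\,d\tilde\nu_{K',z}\le\eps/n$ for each active $z$. By Lemma~\ref{lem:compare},
\[
\int p\,d\nu_{K,z}\le\frac\eps n+\int p\,d\tilde\nu_{K,z}\le\bigl(1+e+(1+e)\bigr)\frac\eps n\le\frac{8\eps}n.
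\]
Taking a convex combination over $z$ gives $\int_Kp\le8\eps|K|/n$. Since $p>1/n$ outside $(1+1/n)K'$, the lemma follows from Markov's inequality.
\end{proof}

\noindent{\bf\em Step 5: Covering convex functions in $L^1$.}

\begin{lemma}\label{lem:functions}
Let $A\ge2$ and $0<\eps\le1$. Let $B\subseteq\R^k$ be a symmetric convex body, and let $S$ be a convex body covered by $A^k$ translates of $B$. Let $\mathcal U$ be a family of convex $B$-Lipschitz functions on $\R^k$ with $\sup_S|u-v|\le A^k\eps$ for all $u,v\in\mathcal U$. Then $\mathcal U$ has a partition of cost $(C_A/\eps)^{k/2}$ such that, within each class,
\[
\frac1{|S|}\int_S|u-v|\le\frac\eps k.
\]
Here $C_A$ depends only on $A$.
\end{lemma}

\begin{proof}
After a linear change of variables, $B$ is in $M$-position. By Lemma~\ref{lem:local}, $S$ has at most $(CA)^k$ active points. So it suffices to fix an active $z$ and obtain diameter $\eps/k$ in $L^1(\nu_{S,z})$, at cost $(C_A/\eps)^{k/2}$.

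The differences $u-v$ are bounded in absolute value by a common multiple of $1+|x|$. Hence there is a regular $\nu$ with
\begin{equation}\label{eq:approx}
\int|u-v|\,|\nu-\nu_{S,z}|\,dx\le\frac{\eps}{40k}\qquad\text{for all }u,v\in\mathcal U.
\end{equation}
In particular $\int_{S^c}|u-v|\,d\nu\le\eps/(40k)$, and $\mathcal U$ has diameter at most $2A^k\eps$ in $L^1(\nu)$. Let $T=\nabla\Phi_\nu$.

\begin{claim}\label{claim:halve}
Let $\eta\ge\eps/(2k)$. Any subfamily of $\mathcal U$ of $L^1(\nu)$-diameter at most $\eta$ has a partition of cost $(C_A/\eps)^{k/2}$ into classes of $L^1(\nu)$-diameter at most $\eta/2$.
\end{claim}

\begin{proof}
Put $s=\eta/20\ge\eps/(40k)$ and $J=\lceil A^k\eps/s\rceil\le41kA^k$. Fix $u_0$ in the subfamily. For each member $u$, cut $(u-u_0)\circ T$ into layers of height $s$:
\[
a_j^u=\min\Bigl\{1,\Bigl(\frac{(u-u_0)\circ T}s-j\Bigr)_+\Bigr\},\qquad j=-J,\dots,J-1.
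\]
On $T^{-1}(S)$ we have $(u-u_0)\circ T=s\sum_ja_j^u-Js$. At any point, $a_j^u$ and $a_j^v$ both lie in $\{0,1\}$ for all but at most two values of $j$. Therefore
\begin{equation}\label{eq:layers}
|u-v|\circ T\le2s+s\sum_j(a_j^u-a_j^v)^2\qquad\text{on }T^{-1}(S).
\end{equation}
Almost everywhere, $s\sum_j|\nabla a_j^u|\le|\nabla((u-u_0)\circ T)|$. Take $\delta=c\eps$, so that $\delta/k\le2c\eta$. If $c$ is a small enough universal constant, Lemmas~\ref{lem:spectral}(b) and~\ref{lem:interp} give
\begin{equation}\label{eq:high}
s\sum_j\|a_j^u-\Pi_\delta a_j^u\|_2^2\le C\sqrt{\delta/k}\,\sqrt\eta\le s/6.
\end{equation}
Choose $\lambda\ge1$, depending only on $A$, with $A^ke^{-\lambda k}\le1/(40k)$. Classify $u$ by applying Lemma~\ref{lem:spectral}(c) to each $a_j^u$, with $M=1$ and $\zeta^2=1/(2J)$. The cost is $(2J)^2(C\lambda^2/\delta)^{k/2}\le(C_A/\eps)^{k/2}$.

Let $u,v$ be in the same class. By \eqref{eq:high},
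\[
s\sum_j\|\one_{\Omega_\lambda}(a_j^u-a_j^v)\|_2^2\le3s\sum_j\bigl(\|a_j^u-\Pi_\delta a_j^u\|_2^2+\|a_j^v-\Pi_\delta a_j^v\|_2^2+\zeta^2\bigr)\le4s.
\]
Split $\int|u-v|\,d\nu=\int|u-v|\circ T\,d\mu$ into three parts. By \eqref{eq:layers}, the set $T^{-1}(S)\cap\Omega_\lambda$ contributes at most $6s$. The set $T^{-1}(S)\setminus\Omega_\lambda$ contributes at most $A^k\eps e^{-\lambda k}\le s$. The set $T^{-1}(S^c)$ contributes at most $s$, by \eqref{eq:approx}. The total is at most $8s\le\eta/2$.
\end{proof}

After at most $1+\log_2(4kA^k)$ rounds of Claim~\ref{claim:halve}, all classes have diameter at most $\eps/(2k)$ in $L^1(\nu)$. By \eqref{eq:approx}, they have diameter at most $\eps/k$ in $L^1(\nu_{S,z})$. The number of rounds does not depend on $\eps$, so the total cost is $(C_A/\eps)^{k/2}$.
\end{proof}

\noindent{\bf\em Step 6: Proof of Proposition~\ref{prop:bodies}.}
Let $\eps\le1/16$. We first treat normalized bodies.

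\begin{lemma}\label{lem:normalized}
For $n\ge2$, the family $\K_n$ has a partition of cost $(C/\eps)^{(n-1)/2}$ such that $|K\triangle K'|\le C\eps|K|$ within each class.
\end{lemma}

\begin{proof}
Since $p_K(x)\ge|x|/n$, any two bodies in a class of Lemma~\ref{lem:uniform} satisfy $K\subseteq(1+n^2\eps)K'$. This settles the case $n<40$.

For $n\ge40$, take the common refinement of the partitions in Lemmas~\ref{lem:coarse}, \ref{lem:uniform} and~\ref{lem:contain}. Fix one class, its bodies $B$ and $Q$, and a member $K_0$. Put $P=(1+1/n)K_0$, so that $D\subseteq P\subseteq Q\cap2nD$. For $K,K'$ in the class, Lemma~\ref{lem:contain} gives $|K|\le2e|K'|$, and so
\begin{equation}\label{eq:outside}
|(K\triangle K')\setminus P|\le8\eps(|K|+|K'|)\le C\eps|K|,\qquad|P|\le C|K|.
\end{equation}
Write $\omega=|p_K-p_{K'}|$. By Lemma~\ref{lem:uniform}, $\omega\le2n^2\eps$ on $P$. We also have
\begin{equation}\label{eq:inside}
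|(K\triangle K')\cap P|\le(n+1)\int_P\omega.
\end{equation}
To see this, integrate along the segments $\{rx:0\le r\le1\}$, $x\in\partial P$, with weight $r^{n-1}dr$. Let $a=p_K(x)$ and $b=p_{K'}(x)$. The segment contributes $\frac1n|\max(a,1)^{-n}-\max(b,1)^{-n}|\le|a-b|$ to the left side, and exactly $|a-b|$ to the right side.

It remains to refine the class so that $\int_P\omega\le C\eps|P|/n$. Let $P_s=P\cap\{x_1=s\}$, let $v(s)$ be its $(n-1)$-dimensional volume, and let $I(s)=\int_{P_s}\omega$. Put $B_0=B\cap e_1^\perp$. The gauges, restricted to $\{x_1=s\}$, are convex and $B_0$-Lipschitz. The section of a translate of $B$ by this hyperplane lies in a translate of $2B_0$, which is covered by $5^{n-1}$ translates of $B_0$. So $P_s$ is covered by $34^n5^{n-1}$ translates of $B_0$. Thus, whenever $v(s)>0$, Lemma~\ref{lem:functions} applies to $S=P_s$ with $k=n-1$ and a universal $A$.

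Apply it at the heights $\pm s_j$ for $j\ge0$, where $s_j=n^{-4}(1+1/n)^j$. Only $Cn\log n$ of these sections are nonempty, so the cost is $(C/\eps)^{(n-1)/2}$. Within each new class,
\[
I(\pm s_j)\le\frac{\eps}{n-1}\,v(\pm s_j)\qquad\text{for all }j\ge0.
\]
For $0<s\le s'$, convexity gives $(s/s')P_{s'}\subseteq P_s$. Since $\omega$ is positively homogeneous, $I(s')\le(s'/s)^nI(s)$ and $v(s')\le(s'/s)^{n-1}v(s)$. Hence, for $j\ge0$,
\[
\int_{s_j}^{s_{j+1}}I(s)\,ds\le e\,(s_{j+1}-s_j)\,I(s_j)\le\frac{2e^2\eps}{n-1}\int_{s_{j-1}}^{s_j}v(s)\,ds.
\]
Sum over $j$ and argue in the same way for negative heights. The region $|x_1|\ge n^{-4}$ then contributes at most $C\eps|P|/n$ to $\int_P\omega$.

For $|s|\le n^{-4}$, the body $P$ contains the convex hull of $P_s$ and $\pm e_1$, so $v(s)\le n|P|/2$. The remaining slab thus has volume at most $n^{-3}|P|$ and contributes at most $2\eps|P|/n$. The lemma now follows from \eqref{eq:outside} and \eqref{eq:inside}.
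\end{proof}

Now let $K\in\K_n(R)$. By Theorem~\ref{thm:position}(i), $K=AK_1+b$ for some $K_1\in\K_n$, invertible matrix $A$ and vector $b$. From $AD+b\subseteq RD$ we get $\|A\|\le R$ and $|b|\le R$. From $(2/R)D\subseteq K-K\subseteq2nAD$ we get $\|A^{-1}\|\le nR$.

Classify $K$ by the class of $K_1$ in Lemma~\ref{lem:normalized}. Also classify it by $(A,b)$, so that $\|A-A'\|$ and $|b-b'|$ are at most $\eps/(2n^3R)$ within each class. The additional cost is $Cn^2\log(nR/\eps)\le(C/\eps)^{(n-1)/2}\log R$.

Let $K'=A'K_1'+b'$ be in the class of $K$, and put $K''=AK_1'+b$. Then $|K\triangle K''|\le C\eps|K|$. For $x\in K_1'$ we can write $A'x+b'=A(x+x')+b$ with $|x'|\le\eps/n$. Hence $K'\subseteq(1+\eps/n)AK_1'+b$, which gives $|K'\setminus K''|\le2\eps|K''|$. In the same way, $|K''\setminus K'|\le2\eps|K'|$. Together these give $|K\triangle K'|\le C\eps|K|$.

This proves Proposition~\ref{prop:bodies}, and with it Theorem~\ref{thm:main}.\qed

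\begin{proof}[Proof of Corollary~\ref{cor:bodies}]
If $f$ is uniform on $K$, then $\Lambda_f=K$. Run step (1) of Lemma~\ref{lem:learn} with $\beta=1/10$, taking as fixed densities the uniform densities on representatives of the partition of $\K_d(R_d)$ in Proposition~\ref{prop:bodies}. This gives a list of candidates whose size has logarithm at most $(C/\eps)^{(d-1)/2}$. With probability at least $19/20$, some candidate $g$ has $\dhel^2(g,f)\le\dtv(g,f)\le\eps$. In that case Theorem~\ref{thm:select}(ii), with $(C/\eps)^{(d+1)/2}$ further samples, selects with probability at least $19/20$ a candidate $\hat f$ with $\dhel^2(\hat f,f)\le C\eps$. If $\hat f$ is uniform on $K'$, then
\[
1-\dtv(\hat f,f)=\frac{|K\cap K'|}{\max(|K|,|K'|)}\ge\frac{|K\cap K'|^2}{|K||K'|}=\bigl(1-\dhel^2(\hat f,f)\bigr)^2.
\]
So $\dtv(\hat f,f)\le2\dhel^2(\hat f,f)\le C\eps$. Rescale $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

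We use Assouad's method. Let $\gamma$ be the standard Gaussian density on $\R^d$, and set
\[
\delta=\frac{N^{-2/(d+4)}}{256e},\qquad r=\sqrt{d\delta},\qquad v=|rD|,\qquad b(x)=\tfrac12(r^2-|x|^2)_+.
\]
Direct integration gives
\[
\int b=\frac{vr^2}{d+2}\le v\delta,\qquad\int b^2=\frac{2vr^4}{(d+2)(d+4)}\le2v\delta^2.
\]
The ball $\{b\ge\delta/4\}$ has volume $(1-\frac1{2d})^{d/2}v\ge v/\sqrt2$. Put $m=v\max\gamma$, so that $m\le(e\delta)^{d/2}\le1/16$.

\begin{lemma}\label{lem:centers}
There are points $x_1,\dots,x_\ell$ with the following properties. Let $b_i(x)=b(x-x_i)$, and let $A_i$ be the set where $b_i\ge\delta/4$ and $b_j=0$ for all $j\ne i$. Then $\sum_i\gamma(A_i)\ge1/8$ and $\sum_i\int b_i\,d\gamma\le8\delta$.
\end{lemma}

\begin{proof}
Take a Poisson process of intensity $1/v$ on $\R^d$. The sets $A_i$ are disjoint, and any fixed point lies in their union with probability at least $e^{-1}/\sqrt2>1/4$. Also $\E\sum_i\int b_i\,d\gamma\le\delta$. So some realization satisfies
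\[
\sum_i\gamma(A_i)-\frac1{8\delta}\sum_i\int b_i\,d\gamma>\frac18.
\]
Since $\sum_i\gamma(A_i)\le1$, both required inequalities hold strictly. Now keep a large enough finite set of the points. Deleting the others can only enlarge the remaining $A_i$.
\end{proof}

For $\sigma\in\{0,1\}^\ell$, define
\[
g_\sigma=\gamma\exp\bigl(-\max_i\sigma_ib_i\bigr),\qquad Z_\sigma=\int g_\sigma,\qquad f_\sigma=g_\sigma/Z_\sigma.
\]
The function $|x|^2/2+\max_i\sigma_ib_i(x)$ is the maximum of $|x|^2/2$ and the affine functions $(|x|^2+r^2-|x-x_i|^2)/2$ with $\sigma_i=1$. So $f_\sigma\in\F_d$, even though the balls overlap. By Lemma~\ref{lem:centers}, $1\ge Z_\sigma\ge1-8\delta\ge1/2$. Both $f_\sigma$ and $\gamma$ dominate $g_\sigma$, so $\dtv(f_\sigma,\gamma)\le8\delta$.

\begin{lemma}\label{lem:neighbors}
Suppose $\sigma$ and $\sigma'$ differ only in coordinate $i$. Then $\int_{A_i}|f_\sigma-f_{\sigma'}|\ge\delta\gamma(A_i)/16$, and $\dtv(f_\sigma^{\otimes N},f_{\sigma'}^{\otimes N})\le1/2$.
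\end{lemma}

\begin{proof}
Say $\sigma_i=0$ and $\sigma_i'=1$. Then $e^{-b_i}g_\sigma\le g_{\sigma'}\le g_\sigma\le\gamma$, so $0\le Z_\sigma-Z_{\sigma'}\le\int b_i\,d\gamma\le m\delta$. On $A_i$ we have $f_\sigma\ge\gamma$ and
\[
f_{\sigma'}/f_\sigma\le e^{-\delta/4}(1+2m\delta)\le e^{-\delta/8}\le1-\delta/16.
\]
This gives the first bound. For the second,
\[
\int\bigl(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}}\bigr)^2\le\frac4{Z_\sigma}\int\bigl(\sqrt{g_\sigma}-\sqrt{g_{\sigma'}}\bigr)^2\le2\int b_i^2\,d\gamma\le4m\delta^2.
\]
The quantity on the left is subadditive over products and dominates $\dtv^2$. Finally, $4Nm\delta^2\le4N(e\delta)^{(d+4)/2}\le1/4$.
\end{proof}

Let $\hat f$ be any estimator. For $\sigma,\sigma'$ as in Lemma~\ref{lem:neighbors}, the two laws of the sample have common mass at least $1/2$. By the triangle inequality,
\[
\E_\sigma\int_{A_i}|\hat f-f_\sigma|+\E_{\sigma'}\int_{A_i}|\hat f-f_{\sigma'}|\ge\frac{\delta\gamma(A_i)}{32}.
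\]
Average over $\sigma$ and sum over the disjoint sets $A_i$. This yields
\begin{equation}\label{eq:assouad}
\max_\sigma\E_\sigma\,\dtv(\hat f,f_\sigma)\ge\delta/1024,
\end{equation}
which is the first assertion of Theorem~\ref{thm:lower}.

For the second, suppose that an estimator with $N_0\ge1$ samples has error at most $\eps$ with probability at least $9/10$ on all of $\F_d$. Use the construction above with $N=C_1N_0$, for a large universal integer $C_1$. Run the estimator on $C_1$ independent batches. Return an $f_\sigma$ that is within $\eps$ of more than half of the outputs, or an arbitrary $f_\sigma$ if there is none.

With probability at least $1-2^{-15}$, more than half of the outputs are within $\eps$ of the true $f_\sigma$, and then the error is at most $2\eps$. The error never exceeds $16\delta$. By \eqref{eq:assouad}, $2\eps+\delta/2048\ge\delta/1024$. Thus $\eps\ge cN_0^{-2/(d+4)}$, as required.\qed

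\section{Conclusions}\label{sec:concl}

The minimax risk of log-concave density estimation in total variation distance is $N^{-2/(d+4)}$ up to universal constant factors, in every dimension and at every sample size. It is attained by a proper estimator that tolerates model misspecification. Two questions are left open by this work.

\begin{itemize}
\item For $d\ge2$, is the minimax risk in squared Hellinger distance $N^{-2/(d+1)}$ up to universal factors? The lower bound is in \cite{KDR19}. Since $\dhel^2\le\dtv$, the bounds \eqref{eq:minimax} give a matching upper bound when $\log N=O(d^2)$, but not for larger $N$.
\item Can the rate in \eqref{eq:minimax} be attained in time polynomial in $N$ and $d$? In particular, can a convex body be learned to constant accuracy in time $2^{O(d)}$? The cover used here has doubly exponential size in $d$.
\end{itemize}

\begin{thebibliography}{CDSS18}

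\bibitem[Bir06]{Bir06} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.

\bibitem[BK25]{BK25} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

\bibitem[Bre91]{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.

\bibitem[Bro76]{Bro76} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.

\bibitem[Caf00]{Caf00} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem[CDSS14]{CDSS14} S.~Chan, I.~Diakonikolas, R.~Servedio and X.~Sun. Efficient density estimation via piecewise polynomial approximation. \emph{STOC}, 2014.

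\bibitem[CDSS18]{CDSS18} T.~Carpenter, I.~Diakonikolas, A.~Sidiropoulos and A.~Stewart. Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. \emph{COLT}, 2018.

\bibitem[CF19]{CF19} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39, 2019. Numbering as in arXiv:1902.07621.

\bibitem[CL26]{CL26} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

\bibitem[CP23]{CP23} S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361, 2023.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Learning multivariate log-concave distributions. \emph{COLT}, 2017. arXiv:1605.08188.

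\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.

\bibitem[GHK26]{GHK26} Y.~Gorodzha, S.~Hoehner and G.~Kur. Approximating the Euclidean ball by polytopes: surprising rates in high dimensions. arXiv:2610.34651, 2026.

\bibitem[GR09]{GR09} N.~Goyal and L.~Rademacher. Learning convex bodies is hard. \emph{COLT}, 2009.

\bibitem[GW17]{GW17} F.~Gao and J.~A. Wellner. Entropy of convex functions on $\R^d$. \emph{Constr. Approx.} 46, 2017.

\bibitem[KDR19]{KDR19} G.~Kur, Y.~Dagan and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

\bibitem[KK15]{KK15} B.~Klartag and A.~V. Kolesnikov. Eigenvalue distribution of optimal transportation. \emph{Anal. PDE} 8, 2015.

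\bibitem[Kla14]{Kla14} B.~Klartag. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem[KLS95]{KLS95} R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.

\bibitem[Kol10]{Kol10} A.~V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. arXiv:1007.1103, 2010.

\bibitem[Kol14]{Kol14} A.~V. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.

\bibitem[KOS08]{KOS08} A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

\bibitem[KS16]{KS16} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2016.

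\bibitem[Led04]{Led04} M.~Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. In \emph{Surveys in Differential Geometry IX}, International Press, 2004.

\bibitem[Mil86]{Mil86} V.~D. Milman. In\'egalit\'e de Brunn--Minkowski inverse et applications \`a la th\'eorie locale des espaces norm\'es. \emph{C. R. Acad. Sci. Paris} 302, 1986.

\bibitem[MP00]{MP00} V.~D. Milman and A.~Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.} 152, 2000.

\bibitem[Pis89]{Pis89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem[RY99]{RY99} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, third edition. Springer, 1999.

\bibitem[Sam25]{Sam25} R.~J. Samworth. Nonparametric inference under shape constraints: past, present and future. arXiv:2509.26040, 2025.

\bibitem[Yat85]{Yat85} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.

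\end{thebibliography}

\end{document}
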